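\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{enumerate}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cd}{\mathcal{C}^d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Convergence of Assignment Bounds for Copula Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Preischl \cite{preischl} showed that the extremal integrals of a continuous function with respect to $d$-copulas are limits of values of relaxed assignment problems, and that the associated copulas converge along a subsequence to an optimal one. His proof uses both the necessity and the sufficiency of cyclical monotonicity in multimarginal optimal transport. We prove the full theorem from one chain of inequalities and the Arzel\`a--Ascoli theorem. The argument also bounds the error of the computed copulas and extends to a class of discontinuous integrands suggested by Hofer and Iac\`o. Spearman's $\rho$ serves as an example.
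\end{abstract}

\section{Introduction}
A \textit{copula} is the joint distribution function of random variables that are uniform on $[0,1]$. By Sklar's Theorem, every multivariate law can be assembled from its margins and a copula, see \cite{nelsen}. If only the margins are known, the best and the worst case for an expectation are therefore given by problems of the form
\begin{equation}\label{problem}
v:=\inf_{C\in\Cd}\int_{[0,1]^d}f\,dC,
\end{equation}
where $\Cd$ is the set of $d$-copulas. Suprema are covered by passing to $-f$.

For special integrands there are fast numerical methods, such as the Rearrangement Algorithm of Puccetti and R\"uschendorf \cite{puccetti}. For general continuous $f$ and $d=2$, Hofer and Iac\`o \cite{hofer} enclosed $f$ between two step functions, reduced the resulting problems to assignment problems and proved that their values converge. Iac\`o, Thonhauser and Tichy \cite{iaco} added the subsequential convergence of the optimal copulas. Preischl \cite{preischl} extended both results to every dimension.

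The demanding part of Preischl's proof is the optimality of the limiting copula. By a theorem of Beiglb\"ock and Griessler \cite{beiglboeck}, the approximating copulas are concentrated on cyclically monotone sets. This property is carried to the limit through their $N$-fold product measures, and a theorem of Griessler \cite{griessler} turns it back into optimality.

The purpose of this note is to remove that part of the proof. We insert one more term into the estimate by which Hofer and Iac\`o compare the two optimal values, namely the integral of $f$ itself with respect to the computed copula. A single line then controls both sequences of values and both sequences of copulas. The same step functions justify the passage to the limit.

The tools are classical. That almost-minimizers accumulate at minimizers is the principle behind the direct method and $\Gamma$-convergence \cite[Chapter 7]{dalmaso}, and such reasoning is familiar in optimal transport. For example, Neufeld and Xiang \cite{neufeld} construct feasible, almost optimal multimarginal plans, and Le \cite{le} derives stability of optimal plans from the maximum theorem. We use none of these general results. In particular, we need no duality, no gluing of measures, and neither Prokhorov's theorem nor the portmanteau theorem.

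\section{Mathematical Foundations}
We fix $d\geq2$. All integrals are over $[0,1]^d$. For a function $C$ on $[0,1]^d$ and a box $R=[a_1,b_1]\times\dots\times[a_d,b_d]$, let $V_C(R)$ be the sum of the values $\pm C(u)$ over the $2^d$ vertices $u$ of $R$, with the plus sign when an even number of lower endpoints is chosen.

\begin{definition}\label{def}\textbf{(Copula)}
A function $C:[0,1]^d\to[0,1]$ belongs to $\Cd$ if
\begin{enumerate}[(i)]
\item $C(u)=0$ whenever some coordinate of $u$ is $0$,
\item $C(u)=u_k$ whenever all coordinates other than $u_k$ are $1$,
\item $V_C(R)\geq0$ for every box $R\subset[0,1]^d$.
\end{enumerate}
We equip $\Cd$ with the uniform distance.
\end{definition}

These functions are exactly the distribution functions of random vectors $U=(U_1,\dots,U_d)$ with uniform margins on $[0,1]$, see \cite{durante} or \cite{nelsen}. The law $\mu_C$ of $U$ is what defines the integral with respect to $C$. The events $\{U\leq u\}$ and $\{U\leq w\}$ can differ only if some $U_k$ lies between $u_k$ and $w_k$, so
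\begin{equation}\label{lipschitz}
|C(u)-C(w)|\leq\sum_{k=1}^d|u_k-w_k|.
\end{equation}

For $n\geq1$ and $i\in\mathcal{I}:=\{1,\dots,n\}^d$ put
\[
I_i^n:=\left[\frac{i_1-1}{n},\frac{i_1}{n}\right)\times\dots\times\left[\frac{i_d-1}{n},\frac{i_d}{n}\right),
\]
where intervals ending at $1$ are taken to be closed, so that the cubes partition $[0,1]^d$. Their faces are $\mu_C$-null because the margins are uniform. Hence, if $g$ has the constant value $a_i$ on $I_i^n$ for each $i$, then
\begin{equation}\label{step}
\int g\,dC=\sum_{i\in\mathcal{I}}a_i\,\mu_C(I_i^n)=\sum_{i\in\mathcal{I}}a_i\,V_C\big(\overline{I_i^n}\big).
\end{equation}
This is a fixed linear combination of finitely many values of $C$, so it depends continuously on $C$.

\section{Main Results}
We prove Theorems 3.1 and 3.2 of \cite{preischl}, numbered as in the arXiv version. The first describes how the approximating copulas are computed. The second is the main theorem.

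The \textit{relaxed axial $d$-dimensional assignment problem} with costs $(a_i)_{i\in\mathcal{I}}$ is to minimize $\sum_{i}a_ix_i$ over the polytope
\[
P_n:=\Big\{x\in[0,\infty)^{\mathcal{I}}:\ \sum_{i:\,i_k=m}x_i=1\ \text{ for all } 1\leq k\leq d,\ 1\leq m\leq n\Big\}.
\]
Since $P_n$ is nonempty and compact, an optimal solution exists.

\begin{theorem}[Preischl]\label{assignment}
Let $g$ equal $a_i$ on $I_i^n$ for each $i\in\mathcal{I}$, and let $x^*$ solve the relaxed assignment problem with costs $(a_i)$. Spreading the mass $x_i^*/n$ uniformly over $I_i^n$ for each $i$ gives a copula that minimizes $\int g\,dC$ over $\Cd$. The minimum is $\frac1n\sum_ia_ix_i^*$.
\end{theorem}

This is the usual checkerboard construction, see e.g.\ \cite{mikusinski}. The idea of the proof is that of \cite{hofer} and \cite{preischl}, with random variables replacing the computation of the margins.

\begin{proof}
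Let $C\in\Cd$. The cubes with $i_k=m$ form a slab of mass $1/n$, so $(n\mu_C(I_i^n))_i\in P_n$. By \eqref{step}, $\int g\,dC\geq\frac1n\sum_ia_ix_i^*$.

Now draw an index $J$ with $\Pro(J=i)=x_i^*/n$ and, independently, a uniform point $W\in(0,1]^d$. The vector $U:=(J-W)/n$ has the law described in the theorem. The constraints say that each $J_k$ is uniform on $\{1,\dots,n\}$, so each $U_k$ is uniform on $[0,1]$. Thus $U$ defines a copula, and $\E g(U)=\frac1n\sum_ia_ix_i^*$.
\end{proof}

For a bounded Borel function $f$ on $[0,1]^d$, define the step functions
\[
f_n^{\min}:=\inf_{I_i^n}f\quad\text{and}\quad f_n^{\max}:=\sup_{I_i^n}f\qquad\text{on }I_i^n,
\]
and put
\[
\varepsilon_n:=\sup_{C\in\Cd}\int\big(f_n^{\max}-f_n^{\min}\big)\,dC.
\]

\begin{theorem}[Preischl]\label{main}
Let $f$ be continuous on $[0,1]^d$ and let $v$ be as in \eqref{problem}. Let $C_n^{\min}$ and $C_n^{\max}$ be any copulas attaining
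\[
v_n^{\min}:=\min_{C\in\Cd}\int f_n^{\min}\,dC\qquad\text{and}\qquad v_n^{\max}:=\min_{C\in\Cd}\int f_n^{\max}\,dC,
\]
respectively. Then
\[
\lim_{n\to\infty}v_n^{\min}=\lim_{n\to\infty}v_n^{\max}=v.
\]
Each of the sequences $(C_n^{\min})$ and $(C_n^{\max})$ has a uniformly convergent subsequence. Every such subsequence also converges weakly, and its limit is a copula $C^*$ with $\int f\,dC^*=v$.
\end{theorem}

The statement in \cite{preischl} also assumes that $f$ is bounded by a sum of integrable functions, which is automatic on the compact cube. Its last sentence has ``maximizer'' and $f_n$ where, as the proof there shows, ``minimizer'' and $f$ are meant.

\begin{proof}
Since $f$ is uniformly continuous, $\varepsilon_n\to0$. Let $(C_n)$ be either of the two sequences. Then
\begin{equation}\label{chain}
v_n^{\min}\leq v\leq\int f\,dC_n\leq\int f_n^{\max}\,dC_n\leq\int f_n^{\max}\,dC_n^{\min}\leq v_n^{\min}+\varepsilon_n.
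\end{equation}
The first three inequalities follow from $f_n^{\min}\leq f\leq f_n^{\max}$ and the definition of $v$. The fourth is an identity if $C_n=C_n^{\min}$ and holds by optimality if $C_n=C_n^{\max}$. The fifth follows from the definition of $\varepsilon_n$. So every term of \eqref{chain} is within $\varepsilon_n$ of $v$. In particular, $v_n^{\min}$, $v_n^{\max}$ and $\int f\,dC_n$ all tend to $v$.

By \eqref{lipschitz} and the Arzel\`a--Ascoli theorem, $(C_n)$ has a uniformly convergent subsequence. The limit $C^*$ of any such subsequence $(C_{n_j})$ is a copula, because (i)--(iii) are preserved under pointwise limits. The map $C\mapsto\int f\,dC$ is continuous on $\Cd$, since for every $m$ it is uniformly within $\varepsilon_m$ of the map $C\mapsto\int f_m^{\min}\,dC$, which is continuous by \eqref{step}. Therefore
\[
\int f\,dC^*=\lim_{j\to\infty}\int f\,dC_{n_j}=v.
\]
The first equality holds in the same way for every continuous integrand, which is weak convergence.
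\end{proof}

The second paragraph contains the standard proof that $\Cd$ is compact (see \cite{durante}) and the usual Helly--Bray argument. Compactness is part of what has to be proved: for $f=0$ all copulas are optimal, and the theorem asserts that every sequence of copulas has a convergent subsequence. The same example shows that the whole sequence need not converge.

The chain \eqref{chain} also gives information at each finite stage:
\begin{equation}\label{error}
0\leq\int f\,dC_n-v\leq\varepsilon_n.
\end{equation}
If $f$ is $L$-Lipschitz for the maximum norm $\|\cdot\|$, then $\varepsilon_n\leq L/n$. For the optimal values in two dimensions, a bound of this kind is \cite[Corollary 2.1]{hofer}.

After their Theorem 2.2, Hofer and Iac\`o suggest that continuity almost everywhere with respect to every copula might suffice. For bounded integrands, our proof confirms this in all dimensions with little extra work.

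\begin{theorem}\label{extension}
Theorem \ref{main} and the bound \eqref{error} hold for every bounded Borel function $f$ whose set of discontinuities is $\mu_C$-null for all $C\in\Cd$.
\end{theorem}

\begin{proof}
Beyond boundedness and measurability, the continuity of $f$ was used only to obtain $\varepsilon_n\to0$. To verify this here, we use the classical Lipschitz regularization. For integers $r\geq1$ let
\[
h_r(x):=\sup_{y,z\in[0,1]^d}\big(f(y)-f(z)-r\|x-y\|-r\|x-z\|\big).
\]
The function $h_r$ is $2r$-Lipschitz, satisfies $0\leq h_r\leq2\sup|f|$, and decreases in $r$. Only points $y,z$ within distance $2\sup|f|/r$ of $x$ can give a positive value, so $h_r(x)\to0$ wherever $f$ is continuous. By dominated convergence, the continuous maps $C\mapsto\int h_r\,dC$ decrease to $0$ on the compact space $\Cd$. By Dini's theorem they do so uniformly. Taking $y,z$ in the cube that contains $x$ gives $f_n^{\max}-f_n^{\min}\leq h_r+2r/n$, and hence
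\[
\varepsilon_n\leq\sup_{C\in\Cd}\int h_r\,dC+\frac{2r}{n}.
\]
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\section{Application to Dependence Measures}
The example in \cite{preischl} is the multivariate Spearman coefficient
\[
\rho(C)=\frac{d+1}{2^d-d-1}\left(2^d\int\Pi\,dC-1\right),\qquad\Pi(u)=u_1\cdots u_d.
\]
Its exact minimum follows from the work of Wang and Wang \cite{wang} on convex minimization with monotone marginal densities. We use it only to illustrate \eqref{error}, by showing that $\varepsilon_n\leq1/n$ for $f=\Pi$ in every dimension.

Let $U$ have distribution function $C\in\Cd$ and put $Y_k:=\lfloor nU_k\rfloor/n$. Each $Y_k$ is uniform on $\{0,\frac1n,\dots,\frac{n-1}{n}\}$, so the inequality of arithmetic and geometric means gives $\E\prod_{k\in S}Y_k\leq\E Y_1^{|S|}$ for every nonempty $S\subset\{1,\dots,d\}$. Expanding the product, we obtain
\begin{align*}
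\int\big(\Pi_n^{\max}-\Pi_n^{\min}\big)\,dC
&=\E\Big[\prod_{k=1}^d\big(Y_k+\tfrac1n\big)-\prod_{k=1}^dY_k\Big]\\
&\leq\E\Big[\big(Y_1+\tfrac1n\big)^d-Y_1^d\Big]=\frac1n,
\end{align*}
because the last expectation is a telescoping sum.

For $d=3$ we have $\rho(C)=8\int\Pi\,dC-1$. By \eqref{chain}, the linear program therefore yields both a lower bound $8v_n^{\min}-1$ for $\rho$ and an explicit copula whose coefficient exceeds this bound by at most $8/n$.

\end{document}
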